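# The Distribution-Mismatch Coefficient Is Necessary for Independent Policy Gradient in Markov Potential Games: Exponential Lower Bounds and the Sharp Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

With a single player, projected $Q$-ascent converges at a rate that does not depend on the state space. For its independent multi-player version in Markov potential games, the best known iteration bound is linear in a distribution-mismatch coefficient, and it has been open whether this factor is needed. We show that it is. For each discount factor, we construct $n$-player identical-interest games with a constant number of actions and $O(n2^n)$ states in which the Nash gap stays above an inverse polynomial in $n$ for $2^n$ iterations, for every constant step size. With two players and two actions, constant accuracy can take time exponential in the horizon. We also determine the rate that holds uniformly over all finite state spaces. With polylogarithmically many players, the worst-case average Nash gap after $T$ iterations is $(\log T)^{-\theta+o(1)}$. Here $\theta=\log_2(1+\frac{1-\gamma}{\gamma\delta})$, where $\gamma$ is the discount factor and $\delta$ bounds one player's influence on the transitions. Finally, forced exploration removes the exponential dependence on $n$: the iteration count becomes polynomial in $n$, quasi-polynomial in the accuracy, and independent of the state space.

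## 1. Introduction

Independent policy gradient is attractive because it promises to scale with both the number of players and the number of states. With one player, the second promise is a theorem. Natural policy gradient (NPG) and projected $Q$-ascent converge at rates that involve neither the number of states nor any ratio of occupancy measures [1, 14]. Such rates are called *dimension-free*.

Ding, Wei, Zhang and Jovanović [4] asked for nonasymptotic guarantees for independent learning when states and players are both numerous. In their algorithm, which we call IPG, all players run projected $Q$-ascent simultaneously. For identical-interest games with $n$ players and $A$ actions each, they proved that it finds an $\epsilon$-Nash equilibrium ($\epsilon$-NE) within

$$O\!\left(\frac{\tilde\kappa\, nA}{(1-\gamma)^4\epsilon^2}\right)\tag{1}$$

iterations [4, Theorem 2]. The mismatch coefficient $\tilde\kappa$ can be of the order of the number of states. In multi-agent models, that number is often exponential in $n$. The scalability of IPG therefore rests on a question that (1) leaves open:

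> *Is the factor $\tilde\kappa$ necessary, or does the single-player dimension-free guarantee extend to Markov potential games?*

We prove that the linear dependence on $\tilde\kappa$ is necessary, and we identify the dimension-free rate that remains.

### 1.1 Related Literature

**Upper bounds with mismatch coefficients.** Polynomial rates for gradient play in Markov potential games (MPGs) were obtained in [11, 16]. Alatur et al. [2] extended the linear dependence on $\tilde\kappa$ in (1) to MPGs with a stage potential. Guo et al. [8] analyzed IPG in Markov $\alpha$-potential games. The softmax rates of Zhang et al. [15] contain a similar coefficient, and their Remark 2 explains why the dimension-free single-player proof breaks down. None of these works shows that the coefficient is needed.

**Transition sensitivity.** Our starting point is the work of Etesami [6], who replaces the mismatch coefficient by the sensitivity of the transition kernel to one player's action. His bounds hold under bandit feedback, but they contain a sensitivity term that does not vanish with time. A term of this kind remains in the improved version [7].

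We use two ideas from [6]. The first is to compare the occupancy of a best response with the current occupancy by means of the sensitivity. The second is to telescope against *moving* occupancy weights, and to bound their drift by the square root of the weighted policy movement. We show that the first step is the leading term of a convergent series, and that the second can be applied recursively to all its terms. Our lower bound shows that the resulting repeated square roots really occur.

A single-player sensitivity parameter was studied in [9], and coupling two policies until they first disagree goes back to [10].

**Lower bounds.** Exponential lower bounds are known for single-player softmax policy gradient [12]. They are also known for follow-the-regularized-leader, including multiplicative weights, in normal-form potential games [3]. IPG is polynomial in both settings, so a different mechanism is needed. One of our ingredients, slow escape from a saddle point, is familiar from nonconvex optimization [5]. Our bounds concern simultaneous gradient dynamics. Taking turns at best responses, as in [13], needs only polynomially many turns.

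*Table 1. Guarantees for policy-gradient methods. Other game parameters are suppressed.*

| Work | Feedback | Guarantee | State-space dependence |
|---|---|---|---|
| [1, 14], one player | exact | $O(1/T)$ | none |
| [2, 4] | exact | $O(\sqrt{\tilde\kappa/T})$ | through $\tilde\kappa$ |
| [6, 7] | bandit | power of $T$ plus a nonvanishing term | through visitation constants |
| Theorems 1 and 2, IPG | exact | $(\log T)^{-\theta+o(1)}$, tight | none |
| Theorem 4, with exploration | exact | $\epsilon$ after $e^{O(\log^2(1/\epsilon))}$ iterations | none |

### 1.2 Contributions

1. **Necessity of the mismatch coefficient.** IPG can need $2^n$ iterations to reach inverse-polynomial accuracy (Theorem 2). The factor $\tilde\kappa$ in (1) cannot be replaced by $\tilde\kappa^{1-a}$ for any $a>0$, even at the cost of an arbitrary polynomial in $n$ and $1/\epsilon$. With two players, the time can be exponential in the horizon (Theorem 3).

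2. **The sharp dimension-free exponent.** IPG nevertheless converges uniformly over all finite state spaces, with no coverage assumption and no residual error (Theorem 1). Our upper and lower bounds agree up to a power of $\log\log T$ (Corollary 1).

3. **An exponential gain from exploration.** On a truncated simplex, Euclidean and KL updates both have dimension-free iteration bounds that are polynomial in $n$ and quasi-polynomial in $1/\epsilon$ (Theorem 4).

### 1.3 Organization

Section 2 gives the model, and Section 3 collects one-step estimates. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats exploration, and Section 7 concludes. The proofs for Section 3 are in the appendix.

### 1.4 Notation

Distributions on states are row vectors, and functions of the state are column vectors. Inequalities between vectors or matrices, and squares of vectors, are entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathrm{clip}$ for projection onto $[0,1]$. Logarithms without a base are natural, and sums over $t<T$ start at $0$.

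## 2. General Model and Problem Formulation

A Markov game has $n$ players, a finite state space $\mathcal S$, and action sets $\mathcal A_i$ of size at most $A$. It has rewards $r_i(s,a)\in[0,1]$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$. Put $H=1/(1-\gamma)$.

A stationary product policy $\pi$ induces a transition matrix $P^\pi$ and expected rewards $r_i^\pi$. Define

$$D^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1},\qquad V_i^\pi=HD^\pi r_i^\pi .$$

The matrix $D^\pi$ is stochastic, and $\mu D^\pi$ is the discounted occupancy measure. The marginalized advantage is

$$\bar A_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(\cdot|s)}\big[r_i(s,a)+\gamma P(\cdot|s,a)V_i^\pi\big]-V_i^\pi(s).$$

Let $W_i^\pi$ be the optimal value vector of player $i$ against $\pi_{-i}$. One stationary best response attains it at all states. The NE gap and the NE regret are

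$$\operatorname{Gap}(\pi)=\max_i\mu(W_i^\pi-V_i^\pi),\qquad \operatorname{Reg}(T)=\frac1T\sum_{t<T}\operatorname{Gap}(\pi^t).$$

The mismatch coefficients of [4] are $\kappa=\sup_\pi\|\mu D^\pi/\mu\|_\infty$ and $\tilde\kappa=\inf_{\mu'}\sup_\pi\|\mu D^\pi/\mu'\|_\infty$, where $\mu'$ ranges over distributions. They satisfy $\tilde\kappa\le\min\{\kappa,|\mathcal S|\}$.

**Definition 1 ([11]).** The game is an *MPG* if there are vectors $\Psi^\pi\in\mathbb R^{\mathcal S}$ such that $V_i^{\pi'}-V_i^\pi=\Psi^{\pi'}-\Psi^\pi$ whenever $\pi$ and $\pi'$ differ only in the policy of player $i$.

We fix $R\in[H,nH]$ with $\|\Psi^{\pi'}-\Psi^\pi\|_\infty\le R$ for all $\pi,\pi'$. Changing one player at a time shows that $R=nH$ is always valid. For identical interests, $R=H$ is valid.

**Definition 2 ([6]).** The *transition sensitivity* $\delta_P$ is the maximum of $\|P(\cdot|s,a)-P(\cdot|s,a')\|_{\mathrm{TV}}$ over states $s$ and action profiles $a,a'$ that differ in one coordinate.

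Fix any $\delta\in(0,1]$ with $\delta\ge\delta_P$, and set

$$L_d=\frac{\gamma\delta}{1-\gamma},\qquad \lambda=\frac{L_d}{1+L_d}=\frac{\gamma\delta}{1-\gamma+\gamma\delta},\qquad \theta=\log_2\frac1\lambda .$$

The choice $\delta=1$ is always allowed and gives $\lambda=\gamma$.

For $\zeta\in[0,1)$, let $\Delta_{i,\zeta}$ be the set of distributions on $\mathcal A_i$ whose entries are at least $\zeta/|\mathcal A_i|$. Starting in these sets, all players update at all states by

$$\pi_i^{t+1}(\cdot|s)=\arg\max_{p\in\Delta_{i,\zeta}}\Big\{\eta\langle p,\bar A_i^{\pi^t}(s,\cdot)\rangle-B\big(p,\pi_i^t(\cdot|s)\big)\Big\}.\tag{2}$$

We consider two choices of $B$.

- The *Euclidean* update has $B(p,q)=\frac12\|p-q\|_2^2$. With $\zeta=0$ and uniform initial policies, it is IPG [4, Algorithm 1].
- The *KL* update has $B(p,q)=D_{\mathrm{KL}}(p\|q)$ and $\zeta>0$. It is the KL-projected NPG of [6] with exact advantages.

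Our upper bounds assume

$$0<\eta\le\frac1{2nAR}.\tag{3}$$

For identical interests, the largest such step is the one used in [4] to prove (1).

## 3. Preliminaries

Write $P_t=P^{\pi^t}$ and $D_t=D^{\pi^t}$. We measure the movement of the policy at state $s$ by

$$m_t(s)=\sum_{i=1}^n\|\pi_i^{t+1}(\cdot|s)-\pi_i^t(\cdot|s)\|_1 .$$

The next three lemmas hold for the update (2) in any MPG under (3). They are variants of estimates in [2, 4, 6, 7] and are proved in Appendix A.

**Lemma 1 (Local certificate).** Let $\chi=1$ for the Euclidean update and $\chi=A/\zeta$ for the KL update. Then, for all $i$, $s$ and $t$,

$$\max_{a_i}\bar A_i^{\pi^t}(s,a_i)\le\frac{2\chi}{\eta}\,m_t(s)+\zeta H .$$

**Lemma 2 (Potential improvement).** Let $\psi_t=(\Psi^{\pi^t}-\Psi^{\pi^0})/R$. Then

$$HD_{t+1}m_t^2\le\psi_{t+1}-\psi_t .$$

In particular, $0\le\psi_t\le\mathbf 1$ and $m_t\le\mathbf 1$.

**Lemma 3 (Occupancy drift).** For every distribution $w$,

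$$\|w(D_{t+1}-D_t)\|_1\le H\min\{wD_tm_t,\;wD_{t+1}m_t\}.$$

## 4. Dimension-Free Convergence of Independent Policy Gradient

We first expand the gain of a best response by the number of times it diverts the trajectory. We then bound each term of the expansion using the earlier terms.

### 4.1 An Expansion of the NE Gap

**Lemma 4.** Fix $\pi$ and $i$. Let $\pi_i^*$ be a best response at all states, and let $P^*=P^{(\pi_i^*,\pi_{-i})}$. Suppose that $\max_{a_i}\bar A_i^\pi(s,a_i)\le g(s)+\xi$ for all $s$, where $g\ge0$ and $\xi\ge0$. Then, for every integer $k\ge0$,

$$W_i^\pi-V_i^\pi\le H\sum_{h<k}(\gamma HD^\pi P^*)^hD^\pi g+H(\xi+\lambda^k)\mathbf 1 .$$

*Proof.* Let $v=W_i^\pi-V_i^\pi-H\xi\mathbf 1$. Then $v\le H\mathbf 1$, and the Bellman equations give $v\le g+\gamma P^*v$.

Let $K$ be the entrywise minimum of $P^*$ and $P^\pi$, and let $E=P^*-K$. Row $s$ of $E$ has sum

$$q(s)=\|P^*(\cdot|s)-P^\pi(\cdot|s)\|_{\mathrm{TV}}\le\delta,$$

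by convexity of total variation. Put $G=(I-\gamma K)^{-1}$ and $M=\gamma GE$. Both matrices are nonnegative, and $v\le Gg+Mv$.

The $s$-coordinate of $\lambda(I-\gamma K)\mathbf 1-\gamma E\mathbf 1$ equals $\lambda(1-\gamma+\gamma q(s))-\gamma q(s)$. This is nonnegative because $q(s)\le\delta$. Multiplying by $G$ gives $M\mathbf 1\le\lambda\mathbf 1$. Iterating the inequality for $v$ now yields

$$v\le\sum_{h<k}M^hGg+H\lambda^k\mathbf 1 .$$

Finally, $K\le P^\pi$ and $E\le P^*$ imply $G\le HD^\pi$ and $M\le\gamma HD^\pi P^*$. ∎

For $k=1$, only the current occupancy appears, and the remainder is $H\lambda\le HL_d$. This corresponds to the comparison made in [6]. To make the remainder vanish, we must control the terms with $h\ge1$.

### 4.2 Recursive Telescoping with Moving Weights

**Lemma 5.** Under (3), every sequence of distributions $w_0,\dots,w_T$ satisfies

$$\Big(\frac1T\sum_{t<T}w_tD_tm_t\Big)^2\le\frac{4H}{T}\Big(1+\sum_{t<T}\|w_{t+1}-w_t\|_1\Big).$$

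*Proof.* Since $m_t\le\mathbf 1$, Lemma 3 gives $w_tD_tm_t\le2Hw_tD_{t+1}m_t$. By Jensen's inequality and Lemma 2,

$$(w_tD_tm_t)^2\le4H\,w_t(\psi_{t+1}-\psi_t).$$

Summation by parts gives

$$\sum_{t<T}w_t(\psi_{t+1}-\psi_t)=w_T\psi_T+\sum_{t<T}(w_t-w_{t+1})\psi_{t+1}\le1+\sum_{t<T}\|w_{t+1}-w_t\|_1 .$$

Jensen's inequality over $t$ completes the proof. ∎

Fix a player $i$. Let $U_t$ be the transition matrix when $i$ plays uniformly and the others follow $\pi^t_{-i}$. Define

$$w_t^h=\mu(D_tU_t)^h,\qquad X_h=\frac1T\sum_{t<T}w_t^hD_tm_t .$$

**Lemma 6.** Under (3), $X_h\le8H^2(h+1)\,T^{-1/2^{h+1}}$ for all $h\ge0$.

*Proof.* We have

$$w_{t+1}^{h+1}-w_t^{h+1}=(w_{t+1}^h-w_t^h)D_{t+1}U_{t+1}+w_t^h(D_{t+1}-D_t)U_{t+1}+w_t^hD_t(U_{t+1}-U_t).$$

Stochastic matrices do not increase the $\ell_1$ norm of row vectors, and row $s$ of $U_{t+1}-U_t$ has norm at most $m_t(s)$. Lemma 3 therefore gives

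$$\|w_{t+1}^{h+1}-w_t^{h+1}\|_1\le\|w_{t+1}^h-w_t^h\|_1+2H\,w_t^hD_tm_t .$$

The weights $w_t^0=\mu$ do not move. Hence the total drift at level $h$ is at most $2HT\sum_{j<h}X_j$, and Lemma 5 yields

$$X_h^2\le8H^2\Big(\frac1T+\sum_{j<h}X_j\Big).\tag{4}$$

By induction, the right-hand side is at most $(8H^2)^2\big(1+\frac{h(h+1)}2\big)T^{-1/2^h}$. The claim follows because $1+h(h+1)/2\le(h+1)^2$. ∎

### 4.3 The NE-Regret Bound

**Theorem 1.** In any MPG, run the Euclidean update with $\zeta=0$ from any initial policy, with a step size satisfying (3). For $T\ge3$, let

$$\Lambda_T=\log\frac{16nH^2}{\eta}+\log\frac{2AH}{\lambda}\cdot\log_2\log T .$$

Then

$$\operatorname{Reg}(T)\le2H\Big(\frac{2\Lambda_T}{\log T}\Big)^{\theta}.$$

*Proof.* By Lemma 1, we may apply Lemma 4 to $\pi^t$ with $g=2m_t/\eta$ and $\xi=0$. Since $P^*\le AU_t$,

$$\mu(W_i^{\pi^t}-V_i^{\pi^t})\le H\lambda^k+\frac{2H}{\eta}\sum_{h<k}(AH)^h\,w_t^hD_tm_t .$$

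Bound the maximum over $i$ of the last sum by the total over all players, and average over $t$. Lemma 6 and $h+1\le2^h$ give

$$\operatorname{Reg}(T)\le H\lambda^k+\frac{16nH^3}{\eta}(2AH)^k\,T^{-1/2^k}.\tag{5}$$

If $\log T<\Lambda_T$, the theorem follows from $\operatorname{Gap}\le H$. Otherwise, take $k=\lfloor\log_2(\log T/\Lambda_T)\rfloor$. Since $\Lambda_T\ge1$, we have $k\le\log_2\log T$. Hence

$$2^{-k}\log T\ge\Lambda_T\ge\log\frac{16nH^2}\eta+k\log\frac{2AH}\lambda .$$

Thus the second term of (5) is at most the first. Finally, $\lambda^k=2^{-\theta k}\le(2\Lambda_T/\log T)^\theta$. ∎

**Remark 1.** Take the largest step allowed by (3), and fix $\gamma$, $\delta$ and $A$. For each fixed $\epsilon$, Theorem 1 gives an iteration bound that is polynomial in $n$ and independent of $\mathcal S$. The degree of the polynomial grows with $1/\epsilon$. The next section shows that it must.

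## 5. Matching Lower Bounds

We construct subgames that offer player 1 a gain during a prescribed time window. The gain is visible to a best response but not in the current value of the subgame, so player 1's gradient never points into it. The other players then slowly steer play among many such subgames. Each level of steering roughly squares the length of the window, which mirrors the square root in (4).

### 5.1 Base Games, Clocks, and Timers

Fix $\gamma$, $\delta$ and an even $A$. A *base game* is an identical-interest game with discount factor $\lambda$, rewards $\hat r\in[-1,1]$, kernel $\hat P$, and $A$ actions per player. It has an absorbing state $\bot$ with reward $0$. Any transition probability that we leave unspecified goes to $\bot$.

A base game defines a game with discount factor $\gamma$ through

$$r=\frac{1+\hat r}2,\qquad P(s'|s,a)=(1-\delta)\mathbf 1\{s'=s\}+\delta\hat P(s'|s,a).\tag{6}$$

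This game has $\delta_P\le\delta$. Substitution in the Bellman equation shows that its values are $H/2+\hat V^\pi/(2(1-\gamma+\gamma\delta))$, where $\hat V^\pi$ is the base value. Its advantages are therefore half those of the base game, and its NE gaps are at least half those of the base game.

We run IPG on (6) with step sizes $\eta_t$. In the rest of this section, $V^t$ and $W^t$ denote the value of $\pi^t$ and player 1's best-response value *in the base game*.

Label half of each player's actions $0$ and the other half $1$. A state is *binary* if its rewards and transitions depend only on the labels, which we then denote by $a_j$. At such a state $s$, let $x_j^t$ be the probability that player $j$ uses label $1$. Let $F^t$ be the multi-affine extension of

$$a\mapsto\hat r(s,a)+\lambda\hat P(\cdot|s,a)V^t .$$

By symmetry, actions with equal labels keep equal probabilities. Hence (2) becomes

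$$x_j^{t+1}=\mathrm{clip}\big(x_j^t+\nu_t\,\partial_jF^t(x^t)\big),\qquad x_j^0=\tfrac12,\qquad\nu_t=\frac{A\eta_t}8,\tag{7}$$

and $V^t(s)=F^t(x^t)$.

Until Section 5.4, assume that $0<\nu_t\le1$. Define the *clock*

$$\tau_t=\sum_{u<t}\log(1+\nu_u).$$

Only finitely many iterations will matter, so we may assume $\tau_t\to\infty$. Let $t(a)$ be the first $t$ with $\tau_t\ge a$. Since $\nu/2\le\log(1+\nu)\le\nu$ on $[0,1]$, we have $\tau_t\le t$ and the following two facts.

- **(F1)** For $t\le t'$, we have $\sum_{u=t}^{t'-1}\nu_u\le2(\tau_{t'}-\tau_t)$.
- **(F2)** Let $a\ge0$ and $t\ge t(a)$. Suppose that $\partial_jF^u(x^u)$ points toward the same endpoint of $[0,1]$, with magnitude at least $\beta$, for all $t(a)\le u<t$. Then either $x_j^t$ equals that endpoint, or $x_j$ has moved toward it by at least $\beta(\tau_t-a-1)$ since iteration $t(a)$.

Put $f_\sigma(\tau)=\min\{1,e^{2(\tau-\sigma)}\}$. This function is nonincreasing in $\sigma$. It equals $1$ for $\tau\ge\sigma$ and is at most $1/4$ for $\tau\le\sigma-1$.

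**Lemma 7 (Timer).** For every $\sigma\ge1$ there is a binary state, involving only players 1 and 2, whose value is $c_\sigma f_\sigma(\tau_t)$ for all $t$, where $c_\sigma\in[1/4,1]$. The state does not depend on the step sizes.

*Proof.* Let $\xi=1/(2(e^\sigma-1))$ and $c=\frac12-\xi\in(0,\frac12)$, so that $\xi e^\sigma=1-c$. The state has reward $(a_1-c)(a_2-c)$ and leads to $\bot$. By symmetry, $x_1^t=x_2^t=c+z_t$. By (7),

$$z_0=\xi,\qquad z_{t+1}=\min\{1-c,\,(1+\nu_t)z_t\}.$$

Thus $z_t=\min\{1-c,\xi e^{\tau_t}\}$, and the value is $z_t^2=(1-c)^2f_\sigma(\tau_t)$. ∎

Consequently, for $\alpha\ge0$, we can add a term $\alpha f_\sigma(\tau_t)$ to $F^t(a)$ at any pure profile $a$ of another state. It suffices to move to a timer with probability $\alpha/(\lambda c_\sigma)\le4\alpha/\lambda$.

### 5.2 Hidden Gains

**Definition 3.** A *$(p,\ell,b)$-family* assigns to each $\sigma\ge b$ a base game with an entry state $s_\circ$ such that, for every clock,

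1. $V^t(s_\circ)\le0$ for all $t$, and
2. $W^t(s_\circ)\ge p$ whenever $\tau_t\in[\sigma,\sigma+\ell]$.

The *size* of the family is the largest number of states, other than $\bot$, in any of its games.

The updates at a state depend only on the states reachable from it. Both properties therefore persist when a member of a family is used as a subgame.

**Lemma 8 (Pulse).** Let $\beta=\lambda/400$ and $b=14+2/\beta^2+\frac12\log(6/\beta)$. There is a two-player $(\beta^2,1,b)$-family of size $3$.

*Proof.* Write $x=x_1$, $z=x_2$, $\phi_1=f_{\sigma-12}(\tau_t)$ and $\phi_2=f_\sigma(\tau_t)$. Using two timers, give the entry state the function

$$F^t(x,z)=x(3\beta z\phi_1-\beta^2)+\beta z(2\phi_1-1)+2\beta(1-z)\phi_2-2\beta .$$

At each pure profile, the timer coefficients are nonnegative with sum at most $5\beta$, and the remaining reward lies in $[-4\beta,0]$. So this is a valid base game. Its derivatives are

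$$\partial_xF^t=3\beta z\phi_1-\beta^2,\qquad\partial_zF^t=\beta(3x\phi_1+2\phi_1-1-2\phi_2).$$

We claim that

$$3x^t\phi_1\le\tfrac12\quad\text{for all }t.\tag{8}$$

*Initial phase.* While $\tau_t\le2+2/\beta^2$, the choice of $b$ gives $\phi_1\le\beta/6$. Then (8) holds, and both derivatives are at most $-\beta^2/2$. By (F2), $x=z=0$ at iteration $t(1+2/\beta^2)$. At $(0,0)$, both derivatives are negative as long as $\phi_1\le1/4$. Hence $x=z=0$ up to iteration $t_0=t(\sigma-13)$.

*Induction.* Let $t_1=t(\sigma)$ and $t_2=t(\sigma+85)$. Suppose that $t>t_0$ and that (8) holds at all earlier iterations. At those iterations $\partial_zF\le3\beta/2$, and from $t_1$ on, $\partial_zF\le-\beta/2$. Between iterations $t_0$ and $t$, (F1) therefore gives

$$z\le\tfrac32\beta\cdot2\cdot14=42\beta,$$

and (F2) gives $z=0$ from $t_2$ on. So $x$ can increase only during $[t_0,t_2)$, where its derivative is at most $126\beta^2$. By (F1),

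$$x^t\le126\beta^2\cdot2\cdot99<\tfrac16 .$$

This proves (8). Since $\phi_1,\phi_2\le1$, we obtain $V^t(s_\circ)\le\beta z^t(3x^t\phi_1-1)\le0$.

*The gain.* For clock values in $[\sigma-12,\sigma-1)$, we have $\partial_zF\ge\beta/2$. By (F2), $z\ge5\beta$ at iteration $t(\sigma-1)$. Afterwards $\partial_zF\ge-\beta$, so (F1) gives $z^t\ge\beta$ whenever $\tau_t\in[\sigma,\sigma+1]$. At these iterations,

$$W^t(s_\circ)\ge F^t(1,z^t)=2\beta z^t-\beta^2\ge\beta^2 .\qquad∎$$

### 5.3 Lengthening the Window

**Lemma 9 (Choice).** A $(p,\ell,b)$-family of size $N$ yields a $(\lambda p,A\ell,b)$-family of size at most $AN+1$ with the same players.

*Proof.* Add an entry state with reward $0$. There, action $a\in\{1,\dots,A\}$ of player 1 leads to the member whose window starts at $\sigma+(a-1)\ell$. Every successor has nonpositive value. At each clock value in $[\sigma,\sigma+A\ell]$, some successor has best-response value at least $p$. ∎

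The next lemma is the main step. It multiplies the length of the window by a factor proportional to the length itself.

**Lemma 10 (Router).** Suppose there is a $(p,\ell,b)$-family of size $N$ with $p\le1$. Let $J=2^k\ge2$ satisfy $88J\le\lambda p\ell$. Then there is a

$$\Big(\lambda p-\frac{88J}{\ell},\ \frac{J\ell}2,\ \max\{b,\ell\}\Big)\text{-family}$$

of size at most $J(N+1)$. Its new states involve only players $1,\dots,k+1$.

*Proof.* Fix $\sigma\ge\max\{b,\ell\}$. Put

$$\beta=\frac8\ell,\qquad q=\frac{8\beta J}\lambda\le1,\qquad\sigma_v=\sigma+\frac{v\ell}2\quad(v\ge-1).$$

Let $y^{(0)}=0,y^{(1)},\dots,y^{(J-1)}$ be a Gray code. That is, it lists $\{0,1\}^k$ so that $y^{(v)}$ differs from $y^{(v-1)}$ in exactly one coordinate, denoted $j(v)$. For $y=y^{(v)}$, let $s_y$ be the entry state of a member with window $[\sigma_v,\sigma_{v+2}]$.

*Construction.* The new entry state $s_\circ$ is binary. The labels of players $2,\dots,k+1$ form an *address* $y\in\{0,1\}^k$. If $a_1=1$, play moves to $s_y$ with probability $1-q$. Using $J-1$ timers, we arrange that at pure profiles

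$$F^t(a_1,y)=a_1\big[\lambda(1-q)V^t(s_y)-\beta\big]-\beta\sum_{j=1}^ky_j-2\beta\sum_{v=1}^{J-1}\Big[1-\mathbf 1\big\{y_{j(v)}=y^{(v)}_{j(v)}\big\}f_{\sigma_v+1}(\tau_t)\Big].$$

The timer coefficients sum to at most $2\beta J$, so they use probability at most $q$. The reward lies in $[-3\beta J,0]\subset[-1,0]$. All three terms of $F^t$ are nonpositive, so $V^t(s_\circ)\le0$ for all $t$.

*Player 1 stays out.* Player 1's derivative is always at most $-\beta$. By (F2), $x_1^t=0$ whenever $\tau_t\ge1+1/\beta$. In particular, this holds whenever $\tau_t\ge\sigma_{-1}+1$, because $\sigma_{-1}\ge\ell/2$. At these iterations, the derivative in address coordinate $j$ is

$$-\beta+2\beta\sum_{v':\,j(v')=j}\big(2y_j^{(v')}-1\big)f_{\sigma_{v'}+1}(\tau_t).\tag{9}$$

The signs in this sum alternate and start with $+$.

*The address follows the code.* Fix $0\le v<J$ and a coordinate $j\ne j(v)$. When $v=0$, every coordinate is allowed. Consider clock values in $[\sigma_{v-1}+1,\sigma_{v+1}]$.

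In (9), the timers with $v'<v$ equal $1$, and there is no term with $v'=v$. The timers with $v'>v$ are nonincreasing in $v'$ and at most $1/4$. By the alternating-sum bound, (9) equals

$$\beta\big(2y_j^{(v)}-1\big)(1-2\phi)\quad\text{for some }\phi\in[0,\tfrac14].$$

So the derivative points toward $y_j^{(v)}$ with magnitude at least $\beta/2$. Since $\ell\ge8$, we have $\frac\beta2(\frac\ell2-2)\ge1$. By (F2), coordinate $j$ equals $y_j^{(v)}$ with probability one whenever $\tau_t\in[\sigma_v,\sigma_{v+1}]$.

*The gain.* During $[\sigma_v,\sigma_{v+1}]$, the address is thus supported on $y^{(v)}$ and, if $v\ge1$, on $y^{(v-1)}$. The windows of both corresponding subgames contain this interval. Player 1 can choose label $1$ and then play a best response. Timer values are nonnegative, so

$$W^t(s_\circ)\ge\lambda(1-q)p-3\beta J\ge\lambda p-11\beta J=\lambda p-\frac{88J}\ell .$$

These intervals cover $[\sigma,\sigma+J\ell/2]$. The size is at most $1+(J-1)+JN$. ∎

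### 5.4 Exponential Lower Bounds

Call a sequence of positive step sizes *admissible* if it is constant, or if $\eta_t\le8/A$ for all $t$. Two more binary states, both leading to $\bot$, handle the first iterations and large constant steps.

**Lemma 11.**

(i) Let $b\ge1$, and suppose $\nu_t\le1$ for all $t$. At a state with reward $a_1/(8b)$, we have $W^t-V^t\ge1/(32b)$ whenever $\tau_t\le b$.

(ii) Suppose $\nu_t=\nu>1$ for all $t$. At a state with reward $-2(a_1-\frac25)(a_2-\frac25)$, we have $W^t-V^t\ge1/10$ for all $t$.

*Proof.* For (i), (F1) gives $x_1^t\le3/4$.

For (ii), symmetry gives $x_1^t=x_2^t=\frac25+z_t$ with $z_0=\frac1{10}$. By (7), $z_{t+1}$ is the projection of $(1-2\nu)z_t$ onto $[-\frac25,\frac35]$. Hence $|z_t|\ge\frac1{10}$ for all $t$. Player 1's derivative is $-2z_t$, and it points toward an endpoint at distance at least $1/2$. ∎

**Theorem 2.** Fix $\gamma\in(0,1)$, $\delta\in(0,1]$, and an even $A>1/\lambda$. There are constants $c,C,n_0>0$ with the following property. For every $n\ge n_0$, there is an $n$-player identical-interest game with $A$ actions per player, discount factor $\gamma$, and

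$$\delta_P\le\delta,\qquad|\mathcal S|\le Cn2^n,\qquad\kappa\le4|\mathcal S|,$$

in which IPG with any admissible step sizes satisfies

$$\operatorname{Gap}(\pi^t)\ge c\,n^{-\theta}\qquad\text{for all }0\le t\le2^n .$$

In particular, two actions suffice when $\delta=1$ and $\gamma>1/2$.

*Proof.* **Step 1: the initial family.** Let $\rho\ge4/\lambda$ be a power of two. Start from Lemma 8 and apply Lemma 9 repeatedly. Each application multiplies $p\ell$ by $A\lambda>1$. We obtain a two-player $(p_0,\ell_0,b)$-family of size $N_0$ with

$$p_0\le1,\qquad\ell_0\ge b,\qquad p_0\ell_0\ge704\rho/\lambda .$$

These constants depend only on $\lambda$ and $A$.

**Step 2: repeated squaring.** Define

$$J_h=\rho\,2^{2^h},\qquad\ell_{h+1}=\frac{J_h\ell_h}2,\qquad p_h=\lambda^hp_0\,\frac{1+2^{-h}}2 .$$

We claim that

$$\frac{88J_h}{\ell_h}\le\lambda^{h+1}p_0\,2^{-h-2}=\lambda p_h-p_{h+1}.$$

For $h=0$, this is the last inequality of Step 1. Since $J_{h+1}=J_h^2/\rho$, increasing $h$ by one multiplies the left-hand side by $2/\rho\le\lambda/2$. The claim follows by induction.

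Lemma 10 now gives a $(p_h,\ell_h,\ell_{h-1})$-family for every $h\ge1$. Also $\ell_h\ge2^{2^h}$, by induction.

**Step 3: counting players and states.** Let $T=2^n>\ell_0$, and let $h^*\ge1$ be the first index with $\ell_{h^*}\ge T$. Since $\ell_{h^*-1}<T$, we have $2^{h^*}\le2n$.

In the last application of Lemma 10, decrease $J_{h^*-1}$ to the least power of two that keeps $\ell_{h^*}\ge T$. This preserves the guaranteed gain and gives $\ell_{h^*}<2T$. Every router then has $J_h\le4T/\ell_0\le2^{n-1}$, so $n$ players suffice.

The sizes satisfy $N_{h+1}+2\le J_h(N_h+2)$. Hence

$$N_h+2\le2^h\,\ell_h\,\frac{N_0+2}{\ell_0}.$$

The lengths $\ell_h$ at least double at each level, so $\sum_{h\le h^*}N_h=O(n2^n)$.

**Step 4: the game.** At level $0$, take the member with $\sigma=b$. At each level $1\le h\le h^*$, take the member with $\sigma=\ell_{h-1}$. Their windows cover $[b,T]$. Form the union of these games and add the two states of Lemma 11.

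The distribution $\mu$ gives mass $1/4$ to each of those two states. It gives mass $\frac14(1-\lambda)\lambda^{h^*-h}$ to the entry state at level $h$. The remaining mass, which is at least $1/4$, is spread uniformly over all states. Thus $\kappa\le4|\mathcal S|$.

Every state contributes a nonnegative amount to $\mu(W^t-V^t)$. If the step size is a constant larger than $8/A$, Lemma 11(ii) gives a constant gap. Otherwise $\nu_t\le1$ for all $t$, and Lemma 11(i) gives a constant gap while $\tau_t\le b$. For the remaining $t\le T$, we have $\tau_t\in[b,T]$, so $\tau_t$ lies in the window of some level $h$. Then

$$\mu(W^t-V^t)\ge\frac{1-\lambda}4\,\lambda^{h^*-h}p_h\ge\frac{(1-\lambda)p_0}8\,\lambda^{h^*}\ge\frac{(1-\lambda)p_0}{8}\,(2n)^{-\theta}.$$

The transformation (6) loses at most a factor of two. ∎

Dimension-free polynomial bounds already fail with two players.

**Theorem 3.** There is a universal $c>0$ with the following property. Suppose $L_d\ge1$, and let $T\ge1$ be an integer. There is an identical-interest game with two players, two actions, discount factor $\gamma$, sensitivity at most $\delta$, and at most $8T+2$ states, in which IPG with any admissible step sizes satisfies

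$$\operatorname{Gap}(\pi^t)\ge c\,T^{-\theta}\qquad\text{for all }t\le T .$$

In particular, the gap can stay at least $c/2$ for $\lfloor2^{L_d/2}\rfloor$ iterations.

*Proof.* Apply Lemma 9 to the family of Lemma 8 exactly $j=\lceil\log_2T\rceil$ times, with $A=2$. The resulting family has size at most $4\cdot2^j-1$ and gain $\lambda^j\beta^2\ge\lambda\beta^2T^{-\theta}$. Its member with $\sigma=b$ has a window containing $[b,b+T]$.

Add the two states of Lemma 11, and let $\mu$ be uniform on them and on the entry state. The case analysis in Step 4 above gives the bound. Since $\lambda\ge1/2$, both $1/\beta$ and $b$ are bounded by universal constants. The last statement follows from $\theta=\log_2(1+1/L_d)\le2/L_d$. ∎

For $\delta=1$ we have $L_d=H-1$, so this time is exponential in the horizon. We can now answer the question of the introduction.

**Corollary 1.** Fix $\gamma$, $\delta$, and an even $A>1/\lambda$.

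(i) For no $a\in(0,1]$ does IPG with admissible step sizes find an $\epsilon$-NE of every identical-interest game within $\tilde\kappa^{1-a}\operatorname{poly}(n,1/\epsilon)$ iterations. The same holds with $\kappa$ or $|\mathcal S|$ in place of $\tilde\kappa$.

(ii) Fix $K>1$, let $T$ be sufficiently large, and let $\log_2T\le n\le(\log T)^K$. Run IPG with $\eta=1/(2n^2AH)$. Then

$$\frac{c}{(\log T)^\theta}\le\sup\operatorname{Reg}(T)\le C\Big(\frac{\log\log T}{\log T}\Big)^\theta .$$

The supremum is over all finite $n$-player MPGs with at most $A$ actions, discount factor $\gamma$, and $\delta_P\le\delta$. The constants $c,C>0$ depend only on $\gamma$, $\delta$, $A$ and $K$.

*Proof.* For (i), use the games of Theorem 2 with $\epsilon=cn^{-\theta}/2$. Such a bound would give $2^n\le2^{(1-a)n}\operatorname{poly}(n)$, which fails for large $n$.

For (ii), the upper bound is Theorem 1, since $\Lambda_T=O(\log\log T)$. For the lower bound, use Theorem 2 with $\lceil\log_2T\rceil$ players and add players whose actions have no effect. ∎

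## 6. Sharper Guarantees under Forced Exploration

In Lemma 10, player 1 enters the subgames with probability exactly zero. If every action keeps some probability, the terms of Lemma 4 can be compared directly with the current occupancy. The recursion (4) is then unnecessary.

**Theorem 4.** In any MPG, run the Euclidean or the KL update with $\zeta\in(0,1)$ and a step size satisfying (3). Then, for all integers $k,T\ge1$,

$$\operatorname{Reg}(T)\le H\lambda^k+\zeta H^2+\frac{8H}{\eta}\Big(\frac{2AH}{\zeta}\Big)^kT^{-1/4}.$$

In particular, let $\epsilon\in(0,1)$, $\zeta=\epsilon/(3H^2)$ and $k=\lceil\theta^{-1}\log_2(3H/\epsilon)\rceil$. Then $\operatorname{Reg}(T)\le\epsilon$ whenever

$$T\ge\Big(\frac{24H}{\eta\epsilon}\Big)^4\Big(\frac{6AH^3}{\epsilon}\Big)^{4k}.$$

*Proof.* By Lemma 1, we may apply Lemma 4 with $g=2Am_t/(\eta\zeta)$ and $\xi=\zeta H$. Truncation gives $P^*\le(A/\zeta)P_t$. We also have the identity

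$$H(\gamma HD_tP_t)^hD_t=(\gamma P_t)^h(I-\gamma P_t)^{-(h+1)}=\sum_{u\ge h}\binom uh\gamma^uP_t^u .$$

Jensen's inequality and Cauchy–Schwarz give

$$\sum_{u\ge h}\binom uh\gamma^u\mu P_t^um_t\le\Big(\sum_{u\ge h}\binom uh^2\gamma^u\Big)^{1/2}\big(H\mu D_tm_t^2\big)^{1/2}.$$

The first factor on the right is at most

$$\sum_{u\ge h}\binom uh\gamma^{u/2}\le(1-\sqrt\gamma)^{-(h+1)}\le(2H)^{h+1}.$$

For the second factor, use $m_t^2\le m_t$ and Lemma 5 with $w_t=\mu$. Its average over $t<T$ is at most $H^{1/2}(4H/T)^{1/4}\le2HT^{-1/4}$.

These bounds are the same for every player. So term $h$ of Lemma 4 contributes at most $\frac{4H}\eta(2AH/\zeta)^{h+1}T^{-1/4}$ to the NE regret. Summing over $h<k$ proves the first claim. With the stated parameters, each of its three terms is at most $\epsilon/3$. ∎

**Remark 2.** Fix $\gamma$, $\delta$ and $A$, and take the largest step allowed by (3). Theorem 4 then gives the iteration bound $\operatorname{poly}(n)\exp(O(\log^2(2/\epsilon)))$. On the games of Theorem 2, exploration reaches accuracy $cn^{-\theta}/2$ in $n^{O(\log n)}$ iterations, whereas IPG needs more than $2^n$. The theorem also shows that, with exact advantages, KL-projected NPG has no residual term due to transition sensitivity.

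## 7. Conclusions

The single-player dimension-free guarantee for projected $Q$-ascent does not extend to identical-interest games. The linear dependence on the mismatch coefficient in (1) is necessary, and it can hide a running time exponential in the number of players. Uniformly over state spaces, the rate is a power of $\log T$ whose exponent is determined by $L_d$. Forced exploration improves this to a quasi-polynomial iteration bound.

Some questions remain. All our results assume exact advantages. The lower bounds concern the Euclidean update without exploration, and their timers use the uniform initialization together with rewards that are exponentially close to a tie. We do not know whether the same exponent holds under random initialization or noisy evaluation. We also do not know whether the quasi-polynomial dependence in Theorem 4 is optimal.

## Appendix A. Omitted Proofs for Section 3

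Fix $t$ and $s$. Abbreviate $p_i=\pi_i^t(\cdot|s)$, $p_i'=\pi_i^{t+1}(\cdot|s)$, $d_i=p_i'-p_i$ and $\bar A_i=\bar A_i^{\pi^t}(s,\cdot)$. We have $\langle p_i,\bar A_i\rangle=0$, and the entries of $\bar A_i$ lie in an interval of length $H$ that contains $0$.

Let $v_i=d_i$ for the Euclidean update and $v_i=\log(p_i'/p_i)$ for the KL update. The optimality condition for (2) is

$$\eta\langle\bar A_i,q-p_i'\rangle\le\langle v_i,q-p_i'\rangle\qquad\text{for all }q\in\Delta_{i,\zeta}.\tag{10}$$

### A.1 Proof of Lemma 1

The right-hand side of (10) is at most $\|v_i\|_1\le\chi\|d_i\|_1$. In the KL case, this uses the lower bound $\zeta/A$ on all probabilities. Moreover, (3) gives $\eta\le1/H$, so

$$\langle\bar A_i,p_i'\rangle=\langle\bar A_i,d_i\rangle\le\|d_i\|_1/\eta .$$

Thus $\langle\bar A_i,q\rangle\le2\chi m_t(s)/\eta$ for all $q\in\Delta_{i,\zeta}$. Let $q$ play a maximizing action with probability $1-\zeta$ and a uniform action otherwise. Then $\max_{a_i}\bar A_i(a_i)\le\langle\bar A_i,q\rangle+\zeta H$. ∎

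### A.2 Proof of Lemma 2

We first pass to a stage potential by removing the continuation value, as is done in [7] for $\alpha$-potential games. Let $\Phi^\pi=(I-\gamma P^\pi)\Psi^\pi$. For each $i$, the vector $Y_i=\Psi^\pi-V_i^\pi$ does not depend on $\pi_i$, and

$$\Phi^\pi=r_i^\pi+(I-\gamma P^\pi)Y_i .$$

So $\Phi^\pi(s)$ depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and it does so affinely. This holds for every $i$. Therefore

$$F(\pi)=\big[(I-\gamma P^\pi)(\Psi^\pi-\Psi^{\pi^t})\big](s)$$

is a multi-affine function of the distributions played at $s$. It satisfies $F(\pi^t)=0$ and $|F|\le2R$.

If $\pi$ differs from $\pi^t$ only for player $i$, then Definition 1 and the Bellman equation give $F(\pi)=\langle\pi_i(\cdot|s),\bar A_i\rangle$. By multi-affinity, a mixed second difference of $F$ in the directions $d_i,d_j$ is at most $2R\|d_i\|_1\|d_j\|_1$ in absolute value. Changing the players one at a time gives

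$$F(\pi^{t+1})\ge\sum_i\langle d_i,\bar A_i\rangle-2R\sum_{i<j}\|d_i\|_1\|d_j\|_1 .$$

Taking $q=p_i$ in (10) gives

$$\eta\langle d_i,\bar A_i\rangle\ge\langle v_i,d_i\rangle\ge\|d_i\|_1^2/A,$$

by Cauchy–Schwarz in the Euclidean case and by Pinsker's inequality in the KL case. Hence, by (3),

$$F(\pi^{t+1})\ge\Big(\frac1{nA\eta}-R\Big)m_t(s)^2\ge R\,m_t(s)^2 .$$

This holds at every state. Multiplying by $(I-\gamma P_{t+1})^{-1}=HD_{t+1}$ and dividing by $R$ proves the main inequality. It follows that $\psi_t$ is nondecreasing from $\psi_0=0$, and $\psi_t\le\mathbf 1$ by the choice of $R$. Since $HD_{t+1}\ge I$, we also get $m_t^2\le\mathbf 1$. ∎

### A.3 Proof of Lemma 3

The resolvent identity gives

$$D_{t+1}-D_t=\gamma HD_t(P_{t+1}-P_t)D_{t+1}=\gamma HD_{t+1}(P_{t+1}-P_t)D_t .$$

The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So row $s$ of $P_{t+1}-P_t$ has $\ell_1$ norm at most $m_t(s)$. Multiply each expression on the left by $w$. The last factor is stochastic and cannot increase the $\ell_1$ norm, which gives both bounds. ∎
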